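# A cube-root interior-point algorithm for linear and convex quadratic problems with a sparse solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear and convex quadratic optimization in standard form with $n$ variables. Suppose that some optimal solution has at most $r$ nonzero entries, and that we are given $r$ and a bound $U\ge n$ on the data entries and on the 1-norm of that solution. We give a deterministic interior-point algorithm that finds a nonnegative point whose residual and excess objective value are at most $\varepsilon$. In exact arithmetic it solves $O(n^{1/3}r^{2/3}\log^2 n\,\log(U/\varepsilon))$ Newton systems. This improves on the classical factor $\sqrt n$ when $r=o(n^{1/4}/\log^3 n)$. No incoherence, conditioning or uniqueness assumption is needed.

*Keywords:* Linear optimization; Convex quadratic optimization; Interior-point methods; Finite barrier; Sparse solutions

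## 1. Introduction

Renegar [15] showed that a linear optimization (LO) problem with $n$ inequalities and input length $L$ can be solved with $O(\sqrt nL)$ Newton systems. Monteiro and Adler [13] obtained the same bound for convex quadratic optimization (CQO). Many later interior-point methods (IPMs) changed the barrier or the search direction. Bai et al. [2] used a kernel function that stays finite at the boundary, and Darvay [5] took square roots in the centering equation. Wang et al. [18] analyzed a full-Newton step method for the finite barrier kernel $\psi(t)=(t-1)^2/2$. All these bounds contain the factor $\sqrt n$. Mut and Terlaky [14] showed that it is essentially attained by a predictor–corrector method.

Smaller factors are known under assumptions on the matrices. For LO with $m$ independent equations, the randomized method of Lee and Sidford [11] replaces $\sqrt n$ by $\sqrt{\min\{m,n-m\}}$, up to logarithms. Following Mądry [12], cube-root iteration bounds were obtained for unit-capacity flows [1,9]. Vladu [17] obtained one for nonnegative quadratic minimization with an M-matrix. Recently, Jiang et al. [8] solved dense LO in matrix multiplication time, using explicit projection matrices and coordinate updates in place of a sequence of Newton systems.

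In many applications, such as basis pursuit, the Lasso and support vector machines, the matrices have no useful structure but the solution is sparse. Fast convergence has been proved for sparse solutions under incoherence [6] or the null space property [10]. To our knowledge, sparsity alone was not known to reduce the factor $\sqrt n$ in a polynomial-time method whose dependence on the accuracy is logarithmic.

In this paper we show that it does. For LO and CQO with arbitrary matrices and an optimal solution with at most $r$ nonzero entries, $\sqrt n$ can be replaced by $n^{1/3}r^{2/3}\log^2 n$. More generally, the algorithm matches, up to $\varepsilon$, the value of every $r$-sparse feasible point in a prescribed range, whether or not that point is optimal. The bound counts Newton systems in exact arithmetic. The output need not be sparse, and no dual feasible point is produced.

Our starting point is the kernel of [18]. It is finite for all real arguments, so it can measure the proximity of a dual estimate that is infeasible. A proximity far above the usual constant threshold still shows that few dual constraints are violated. To compare with a sparse point, we need only the dual constraints on its support. We therefore double the barrier weights of the violated constraints, which can happen only $O(r\log n)$ times on that support.

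Two ingredients are borrowed. The doubling argument goes back to Clarkson [4]. The reweighting and averaging rule that keeps the primal steps feasible is adapted from Ene and Vladu [7], who build on Christiano et al. [3]. Changing barrier weights to permit longer steps is also central to [1,9,12].

Section 2 presents the algorithm. Section 3 studies the search direction and the proximity. Section 4 proves the complexity bound and its consequences, and Section 5 concludes.

We write $e$ for the all-one vector and $X=\operatorname{diag}(x)$. Products, quotients and inequalities of vectors are componentwise. For an index set $V$, we put $w(V)=\sum_{i\in V}w_i$. A vector is $r$-sparse if it has at most $r$ nonzero entries.

## 2. Preliminaries

We consider the problem

$$(P)\qquad \min\ f(x)=c^Tx+\tfrac12x^TQx,\qquad Ax=b,\quad x\ge0,$$

where $x\in\mathbb R^n$, $n\ge2$, and $Q$ is symmetric positive semidefinite. LO is the case $Q=0$. A *Newton system* is a system

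$$(Q+D)\Delta x-A^T\Delta y=g,\qquad A\Delta x=0,\tag{1}$$

with $D$ diagonal and positive definite. It determines $\Delta x$ uniquely.

Fix an integer $1\le r\le n$, and put

$$N=r(1+\lfloor\log_2n\rfloor)+1,\qquad \tau=\frac n{5N},\qquad W=\max\{4,\lceil(1+2\tau)^{1/3}\rceil\}.\tag{2}$$

The algorithm works in stages. A stage has a feasible starting point $\bar x>0$, a barrier parameter $\mu>0$ and a number $H\ge1$. For weights $w\ge e$ it uses the functions

$$F(x)=\frac{f(x)}\mu+\frac1H\sum_i\frac{x_i}{\bar x_i},\qquad \Phi_w(x)=F(x)-\sum_iw_i\ln\frac{x_i}{\bar x_i}.\tag{3}$$

At a feasible point $x>0$, define the scaled data

$$\mathcal L=\{h:AXh=0\},\qquad \bar Q=XQX/\mu,\qquad p=w-x\nabla F(x).$$

For a vector $\rho\ge e$, let

$$q_\rho(h)=h^T\bar Qh+\sum_iw_i\rho_ih_i^2.$$

Let $u=u(\rho)$ maximize $p^Th-\frac12q_\rho(h)$ over $\mathcal L$. Then $\Delta x=xu$ solves (1) with $D=\operatorname{diag}(\mu w\rho/x^2)$ and $g=\mu p/x$. For $\rho=e$ this is the Newton direction of $\Phi_w$. The optimality condition is

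$$p^Th=u^T\bar Qh+\sum_iw_i\rho_iu_ih_i\qquad\text{for all }h\in\mathcal L.\tag{4}$$

Our proximity measure is

$$E(\rho)=p^Tu=q_\rho(u).\tag{5}$$

The same system gives the dual estimate $s=\mu\nabla F(x)+Q\Delta x-A^T\Delta y$, which satisfies

$$t:=\frac{xs}{\mu w}=e-\rho u.\tag{6}$$

Entries of $t$ may be negative. If $\rho_i=1$, then $u_i^2=2\psi(t_i)$. In particular, for LO we have $E(e)=2\sum_iw_i\psi(t_i)$.

The following procedure returns either a direction or the set of indices with $t_i<1/2$.

**Algorithm 1.** Search direction

```
Input: x, w and the stage data.
ρ := e;
repeat
    compute u = u(ρ) and E = E(ρ);
    if E ≤ τ then return the set V = {i : ρ_i u_i > 1/2};
    z := τu/E;
    ρ_i := ρ_i z_i² for every i with |z_i| > 2;
    if ‖z‖_∞ ≤ W then store z;
until W vectors have been stored;
return the direction d = (mean of the stored vectors)/8.
```

The main algorithm needs no line search. It limits the number of steps in a stage to

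$$M(H)=50N\bigl(38+\ln N+2\ln(2nH)\bigr).\tag{7}$$

**Algorithm 2.** Interior-point algorithm for sparse solutions

```
Input: a feasible x⁰ > 0; r; ε > 0; Γ ≥ 2ε; R ≥ 2.
x̄ := x⁰;  H := R;  μ := Γ/(16n);
while 16nμ > ε do                                   (one stage)
    x := x̄;  w := e;  j := 0;
    while j < N do
        call Algorithm 1;
        if it returns a direction d then            (a step)
            x := x(e + d);
            if this stage has made more than M(H) steps
                then go to Output;
        if it returns a set V then                  (a weight update)
            j := j + 1;  x⁽ʲ⁾ := x;
            x := (1 − 1/N)x + x̄/N;
            w_i := 2w_i for every i in V;
    end while
    J := {j : f(x⁽ʲ⁾) ≤ min_l f(x⁽ˡ⁾) + 4nμ};
    x̄ := mean of the points x⁽ʲ⁾ with j in J;
    μ := μ/2;  H := 8N;
end while
Output: the point of least f among all points generated, including x⁰.
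```

## 3. Properties of the search direction and the proximity

In this section $x>0$ is feasible and $w\ge e$. A *round* is one pass through the loop of Algorithm 1. Put

$$\beta(\rho)=\sum_iw_i(\rho_i-1).$$

The first two lemmas adapt the argument of [7].

**Lemma 3.1.** *Throughout Algorithm 1 one has $\beta(\rho)\le2\tau$. Every vector $z$ computed by it satisfies $z\in\mathcal L$, $p^Tz=\tau$ and $q_e(z)\le\tau$.*

**Proof.** There is nothing to prove if the first round returns a set. Otherwise $p$ is not orthogonal to $\mathcal L$, and we may define

$$G(\rho)=\min\{q_\rho(h):h\in\mathcal L,\ p^Th=\tau\}.$$

Consider a round with $E>\tau$, and let $\rho^+$ be the updated vector. By (4) and (5), we have $p^Tz=\tau$, and every $h\in\mathcal L$ with $p^Th=\tau$ satisfies

$$q_\rho(h)=q_\rho(z)+q_\rho(h-z).$$

Thus $q_e(z)\le q_\rho(z)=G(\rho)=\tau^2/E<\tau$. For the same vectors $h$,

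$$\begin{aligned}
q_{\rho^+}(h)&\ge G(\rho)+\sum_iw_i\bigl[\rho_i(h_i-z_i)^2+(\rho_i^+-\rho_i)h_i^2\bigr]\\
&\ge G(\rho)+\sum_iw_i(\rho_i^+-\rho_i)\frac{\rho_iz_i^2}{\rho_i^+},
\end{aligned}$$

where we minimized each bracket over $h_i$. The last fraction equals one whenever $\rho_i^+\ne\rho_i$. Hence

$$G(\rho^+)-G(\rho)\ge\beta(\rho^+)-\beta(\rho).$$

Since $\beta(e)=0$, induction gives $\beta(\rho)\le G(\rho)<\tau$ at the start of every round with $E>\tau$. The update increases $\beta$ by at most $\sum_iw_i\rho_iz_i^2\le G(\rho)<\tau$. □

**Lemma 3.2.** *Algorithm 1 solves at most $2W$ Newton systems. If it returns a direction $d$, then*

$$d\in\mathcal L,\qquad \|d\|_\infty\le\tfrac12,\qquad p^Td=\tau/8,\qquad q_e(d)\le\tau/64.$$

**Proof.** A round with $\|z\|_\infty>W$ increases $\beta$ by more than $W^2-1$. We have

$$2\tau\le W^3-1<(W+1)(W^2-1),$$

so there are at most $W$ such rounds. Every other round stores a vector or returns a set, so there are at most $W$ of those as well.

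Suppose that a direction is returned, and fix $i$. The product of $z_i^2$ over the rounds with $|z_i|>2$ is the final value of $\rho_i$. By Lemma 3.1 it is at most $1+2\tau\le W^3$. Thus the sum of $\ln|z_i|$ over these rounds is at most $\frac32\ln W$.

Since $W\ge4$, we have $\zeta/\ln\zeta\le W/\ln W$ for $2\le\zeta\le W$. The stored values $|z_i|$ that exceed $2$ therefore sum to at most $\frac32W$. The other stored values sum to at most $2W$. Hence $|d_i|\le7/16$.

The remaining claims follow from Lemma 3.1 and the convexity of $q_e$. □

**Lemma 3.3.** *If Algorithm 1 returns a direction $d$, then $x^+=x(e+d)$ is feasible and positive, and*

$$\Phi_w(x^+)\le\Phi_w(x)-\tau/10.$$

**Proof.** Feasibility and positivity follow from Lemma 3.2. For $|\zeta|\le1/2$ we have $-\ln(1+\zeta)\le-\zeta+\zeta^2$. Therefore

$$\begin{aligned}
\Phi_w(x^+)-\Phi_w(x)&=(w-p)^Td+\tfrac12d^T\bar Qd-\sum_iw_i\ln(1+d_i)\\
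&\le-p^Td+q_e(d)\le-\frac\tau8+\frac\tau{64}\le-\frac\tau{10}.\qquad\square
\end{aligned}$$

The next lemma shows what an infeasible dual estimate still proves.

**Lemma 3.4.** *Suppose that Algorithm 1 returns a set $V$. Then $w(V)\le5\tau$. If also $e^Tw\le2n$, then every feasible $x^*$ that vanishes on $V$ satisfies*

$$F(x)+\frac12\sum_i\frac{x_i^*}{x_i}\le F(x^*)+3n.\tag{8}$$

**Proof.** Let $\rho$, $u$ and $t$ belong to the last round. Then $q_\rho(u)\le\tau$ and $V=\{i:t_i<1/2\}$.

Every $i\in V$ has $\psi(t_i)>1/8$, whereas

$$\sum_{i:\rho_i=1}w_i\psi(t_i)\le\tfrac12q_\rho(u)\le\tau/2.$$

So the indices of $V$ with $\rho_i=1$ have total weight at most $4\tau$. An index with $\rho_i>1$ has $\rho_i>4$. By Lemma 3.1, such indices have total weight at most $2\tau/3$. This proves the first claim.

Put $h=x^*/x-e\in\mathcal L$. Since $F$ is quadratic, (4) and (6) give

$$\begin{aligned}
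F(x^*)-F(x)&=(w-p)^Th+\tfrac12h^T\bar Qh\\
&=(wt)^Th-u^T\bar Qh+\tfrac12h^T\bar Qh\\
&\ge\sum_iw_it_i\frac{x_i^*}{x_i}-\sum_iw_it_i-\tfrac12u^T\bar Qu.
\end{aligned}$$

Whenever $x_i^*>0$, we have $i\notin V$ and hence $w_it_i\ge1/2$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$\sum_iw_it_i\le e^Tw+\Bigl(\sum_iw_i\rho_i\Bigr)^{1/2}\Bigl(\sum_iw_i\rho_iu_i^2\Bigr)^{1/2}\le2n+\sqrt{(2n+2\tau)\tau}.$$

Finally, $u^T\bar Qu\le\tau\le n/10$. Thus $\sum_iw_it_i+\frac12u^T\bar Qu\le3n$, and (8) follows. □

## 4. Analysis and complexity of the algorithm

### 4.1. Analysis of one stage

By Lemma 3.3 and convexity, all points generated by Algorithm 2 are feasible and positive. Fix an $r$-sparse feasible point $x^*$ and write $f^*=f(x^*)$. Sparsity is used only in the following lemma.

**Lemma 4.1.** *Throughout every stage, $e^Tw\le2n$. If a stage completes its $N$ weight updates, then $x^*$ vanishes on at least one of their sets $V$.*

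**Proof.** By Lemma 3.4, a weight update increases $e^Tw$ by at most $5\tau=n/N$. This proves the first claim.

An index $i$ can belong to $V$ only if $w_i\le5\tau\le n$. Its weight starts at one and doubles each time this happens. So $i$ belongs to at most $1+\lfloor\log_2n\rfloor$ of the sets. By (2), at most $N-1$ of the sets meet the support of $x^*$. □

The next two lemmas assume that

$$f(x)\ge f^*\quad\text{for every point }x\text{ generated by the algorithm},\tag{9}$$

and that the stage starts with

$$f(\bar x)\le f^*+16n\mu,\qquad \sum_i\frac{x_i^*}{\bar x_i}\le nH.\tag{10}$$

**Lemma 4.2.** *Under (9) and (10), the stage makes at most $M(H)$ steps. Hence it completes all $N$ weight updates.*

**Proof.** We follow the value $\Phi_w(x)$. Initially it equals

$$F(\bar x)\le f^*/\mu+17n.$$

For $\xi>0$ we have $\xi/H-w_i\ln\xi\ge w_i-w_i\ln(w_iH)$. By (9) and Lemma 4.1, it follows that at all times

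$$\Phi_w(x)\ge f^*/\mu-2n\ln(2nH).$$

Consider a weight update, which first replaces $x$ by $x'=(1-1/N)x+\bar x/N$. Since $F(x)\ge f^*/\mu$, convexity gives

$$F(x')-F(x)\le\frac{F(\bar x)-F(x)}N\le\frac{17n}N.$$

Since $x'\ge(1-1/N)x$, the logarithmic part of $\Phi_w$ increases by at most $-2n\ln(1-1/N)\le4n/N$. Since also $x'\ge\bar x/N$, doubling the weights then adds at most $w(V)\ln N\le(n/N)\ln N$.

Thus all weight updates together increase the value by at most $n(21+\ln N)$. Each step decreases it by at least $\tau/10$. The number of steps is therefore at most

$$\frac{10n}{\tau}\bigl(38+\ln N+2\ln(2nH)\bigr)=M(H).\qquad\square$$

**Lemma 4.3.** *Under (9) and (10), condition (10) also holds for the values of $\bar x$, $\mu$ and $H$ produced at the end of the stage.*

**Proof.** By Lemmas 4.1 and 4.2, there is a weight update $j$ such that $x^*$ vanishes on its set $V$. By (10), $F(x^*)\le f^*/\mu+n$. Lemma 3.4 then gives

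$$\frac{f(x^{(j)})-f^*}{\mu}+\frac12\sum_i\frac{x_i^*}{x_i^{(j)}}\le4n.$$

By (9), both terms on the left are nonnegative. Hence

$$f(x^{(j)})\le f^*+4n\mu,\qquad \sum_i\frac{x_i^*}{x_i^{(j)}}\le8n.$$

It follows that $f^*\le\min_lf(x^{(l)})\le f^*+4n\mu$. So $j\in J$, and every point indexed by $J$ has value at most $f^*+8n\mu$.

Let $\bar x^+$ be the mean of these points. By convexity, $f(\bar x^+)\le f^*+16n(\mu/2)$. Moreover, $\bar x^+\ge x^{(j)}/N$, so $\sum_ix_i^*/\bar x_i^+\le8nN$. This is (10) with $\mu/2$ in place of $\mu$ and $H=8N$. □

### 4.2. Complexity bound

**Theorem 4.4.** *Let $x^0>0$ be feasible for $(P)$, and let $1\le r\le n$, $\Gamma\ge2\varepsilon>0$ and $R\ge2$. In exact arithmetic, Algorithm 2 solves*

$$O\Bigl(n^{1/3}r^{2/3}\log n\,\Bigl(\log R+\log n\,\log\frac\Gamma\varepsilon\Bigr)\Bigr)$$

*Newton systems. It returns a feasible point $x$ such that*

$$f(x)\le f(x^*)+\varepsilon$$

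*for every $r$-sparse feasible $x^*$ with $x^*\le Rx^0$ and $f(x^0)-f(x^*)\le\Gamma$.*

**Proof.** Fix such an $x^*$. If (9) fails, the output has value less than $f^*$.

Suppose that (9) holds. The initial values satisfy (10). By Lemmas 4.2 and 4.3, every stage is completed and preserves (10). At termination $16n\mu\le\varepsilon$, so $f(\bar x)\le f^*+\varepsilon$.

It remains to count the systems, and this count does not use (9). There are at most $\lceil\log_2(\Gamma/\varepsilon)\rceil$ stages. A stage calls Algorithm 1 at most $M(H)+N+1=O(N\log(nH))$ times. Each call solves at most $2W$ systems. By (2) and $r\le n$,

$$NW=O(N+n^{1/3}N^{2/3})=O(n^{1/3}r^{2/3}\log n).$$

In the first stage $H=R$, and in all later stages $\log(nH)=O(\log n)$. Summing over the stages proves the bound. □

The remaining work, per Newton system, is $O(n)$ operations and a constant number of products with $Q$.

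### 4.3. Consequences

We first remove the need for a strictly feasible point.

**Corollary 4.5.** *Let $r$, $U\ge n$ and $0<\varepsilon\le1$ be given. Suppose that all entries of $A,b,c,Q$ are at most $U$ in absolute value, and that $(P)$ has an $r$-sparse optimal solution $x^*$ with $\|x^*\|_1\le U$. Then a point $x\ge0$ with*

$$\|Ax-b\|_\infty\le\varepsilon,\qquad f(x)\le f(x^*)+\varepsilon$$

*can be found with $O(n^{1/3}r^{2/3}\log^2n\,\log(U/\varepsilon))$ Newton systems, each having two more variables and one more equality constraint than $(P)$.*

**Proof.** Put $K=14U^5/\varepsilon$ and consider

$$\min\ f(x)+K\xi,\qquad Ax+\xi(b-Ae)=b,\quad e^Tx+\eta=2U,\quad (x,\xi,\eta)\ge0.$$

The point $(e,1,2U-n)$ is feasible and positive. The point $(x^*,0,2U-e^Tx^*)$ is feasible and $(r+1)$-sparse, and it is componentwise at most $U$ times the first point.

On the feasible set, $|c^Tx|\le2U^2$ and $0\le\frac12x^TQx\le2U^3$. So any two values of $f$ there differ by at most $6U^3$. Theorem 4.4 applies with $R=U$ and $\Gamma=K+6U^3$, and yields

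$$f(x)+K\xi\le f(x^*)+\varepsilon.$$

This gives the objective bound. It also gives $K\xi\le7U^3$. Since $\|b-Ae\|_\infty\le2U^2$, we obtain $\|Ax-b\|_\infty\le2U^2\xi\le\varepsilon$. □

The next statement can be compared directly with the bound $O(\sqrt nL)$ in [15,18].

**Corollary 4.6.** *Suppose that an LO problem $(P)$ has integer data of length $L$ and a unique optimal solution, which is $r$-sparse for a given $r$. Then this solution can be found exactly with $O(n^{1/3}r^{2/3}L\log^2n)$ Newton systems and one further linear system.*

**Proof.** The solution $x^*$ is a vertex, so its nonzero entries lie between $2^{-O(L)}$ and $2^{O(L)}$. By the standard error bound for integer linear systems, every $x\ge0$ with $\|Ax-b\|_\infty\le\varepsilon$ and $c^Tx\le c^Tx^*+\varepsilon$ lies within $2^{O(L)}\varepsilon$ of the optimal set. Both facts are in [16, Chapter 10].

Apply Corollary 4.5 with $U=2^{O(L)}$ and a sufficiently small $\varepsilon=2^{-O(L)}$. Thresholding the output identifies the support of $x^*$. The corresponding columns of $A$ are independent, so $Ax=b$ determines $x^*$. □

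**Remark 4.7.** The Lasso, $\min\frac12\|Bz-a\|_2^2+\lambda\|z\|_1$ with $\lambda\ge0$, takes the form $(P)$ after writing $z=x'-x''$ with $x',x''\ge0$. An $r$-sparse minimizer gives an $r$-sparse optimal solution, and $x'=x''=e$ is strictly feasible. Theorem 4.4 therefore applies for every design matrix $B$. The same splitting handles basis pursuit. Nonnegative least squares and the dual of the hard-margin support vector machine already have the form $(P)$. In the latter, $r$ is the number of support vectors.

## 5. Conclusions

A kernel that is finite beyond the boundary lets an IPM use dual estimates that violate some constraints. When an $r$-sparse optimal solution exists, such estimates suffice to solve the primal problem to high accuracy. The factor $\sqrt n$ in the number of Newton systems then becomes $n^{1/3}r^{2/3}\log^2n$, for both LO and CQO.

This is an improvement for $r=o(n^{1/4}/\log^3n)$. For LO it also improves on [11] when $\min\{m,n-m\}$ exceeds $n^{2/3}r^{4/3}$ by a sufficiently large logarithmic factor. We do not claim a better running time for dense LO than [8], and we have not analyzed inexact solves.

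Two questions remain open. Can $r^{2/3}$ be lowered to $r^{1/3}$, which would extend the improvement to $r$ near $\sqrt n$? For LO, can $n$ be replaced by the rank of $A$?
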